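\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\End}{\mathit{End}}
\newcommand{\Next}{\mathit{Next}}

\title{Borrowed Memory and Navigation Strategies:\\ The Price of Loops and Calls Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks how much read-write memory a single agent with imperfect information needs when a finite navigation task is repeated in a loop or is called repeatedly as a subroutine of another task. Asymptotically, both costs are governed by one number, the price of the task. The price also measures the free memory needed by an agent who may borrow a large full memory and must restore it. The main result is that no algorithm can tell tasks that need no free memory from tasks that need at least a prescribed number of free bits, even for deterministic systems with two instructions. For nondeterministic systems with $n$ states, the logarithm of the price can be computed with additive error $\log_2 n$, but not with any computable error $o(\log n)$. The proof builds on the undecidability theorem behind the refutation of the Aldous--Lyons conjecture.
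\end{abstract}

\section{Introduction}

An agent who walks through rooms that look alike often has to remember something in order to choose her next move. Deuser and Naumov~\cite{dn18} examined the two extreme cases. With perfect recall, strategies can be composed, and navigability obeys Armstrong's axioms. With no memory, composition fails. Real agents lie between these extremes, and for them the question is how much memory composition costs. We study this question for the two basic ways of reusing a strategy: repeating it in a loop and calling it as a subroutine.

Consider a transition system $T_0$ with six states $s,u,v_0,v_1,t,h$ and two instructions $0$ and $1$. The agent starts in $s$ and has to reach $t$. She cannot tell $u$, $v_0$, and $v_1$ apart. Both instructions lead from $s$ to $u$, and instruction $i$ leads from $u$ to $v_i$. In state $v_i$, instruction $1-i$ leads to $t$, while instruction $i$ leads to the ``black hole'' $h$, which has no exit. Thus, the agent must give two different instructions in two states that look the same. No memoryless strategy does this.

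\subsubsection*{Borrowed Memory}

In~\cite{dn18}, the vacuum cleaner Roomba is the example of a memoryless agent, because its read-write memory holds only unrelated data such as the cleaning schedule. Suppose that the agent may overwrite this data, provided that she puts it back on arrival. Then she can navigate $T_0$. She takes one bit of the schedule, whatever its value. In each of the look-alike states, she uses this bit as the instruction and flips it. The two instructions differ, and the two flips cancel.

For a navigation task $T$, let $N_T(m)$ be the least number of memory values with which the agent can perform $T$ while preserving any one of $m$ possible schedules. Only read-write memory is counted. The strategy itself is hardwired and may depend on $m$. Thus, $N_T(1)$ is the ordinary memory requirement of the task. We consider tasks for which it is finite. Keeping the schedule in a separate register gives $N_T(m)\le m\cdot N_T(1)$. We call
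$$
\mu(T)=\lim_{m\to\infty}\frac{N_T(m)}{m}
$$
the {\em price} of the task. The task is {\em costless} if $N_T(m)=m$ for some $m$, that is, if it can be performed with a completely full memory of a suitable size.

An agent with $\ell$ borrowed bits and $r$ free bits can perform $T$ exactly when $N_T(2^\ell)\le 2^{\ell+r}$. This never holds if $r<\log_2\mu(T)$, and it holds for all large $\ell$ if $r>\log_2\mu(T)$. So, up to rounding, $\log_2\mu(T)$ is the number of free bits that no amount of borrowing can replace.

\subsubsection*{Examples}

System $T_0$ is an example of a {\em corridor}. In a corridor, the agent leaves the start state and passes through $k$ look-alike rooms. She reaches the goal if the word formed by her $k$ instructions belongs to a given set $W$, and she falls into a black hole otherwise. Table~\ref{table} lists several corridors.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
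accepted words $W$ & $N_T(1)$ & price & costless\\ \hline
$00$ & $1$ & $1$ & yes\\
$01$ & $2$ & $2$ & no\\
$01,\ 10$ & $2$ & $1$ & yes\\
$01,\ 12$ & $2$ & $3/2$ & no\\
all rotations of $01\dots(k-1)$ & $k$ & $1$ & yes
\end{tabular}
\caption{Ordinary memory and price of five corridors.}\label{table}
\end{table}

In the last corridor, the agent borrows a register with $k$ values. In each room she outputs its content and adds $1$ modulo $k$. The same rule with three values preserves the two schedules $0$ and $1$ in the fourth corridor. To see that this is optimal, suppose that $x$ schedules produce the word $01$ and $m-x$ produce $12$. In each room, different schedules must correspond to different memory values. Hence, at least $x$ values output $0$, at least $m-x$ output $2$, and at least $\max(x,m-x)$ output $1$. The total is at least $3m/2$. The same count gives $2m$ for the second corridor.

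\subsubsection*{Loops and Calls}

The price matters even to an agent who has no schedule to preserve. Suppose that she must perform $T$ exactly $m$ times and then stop. The obvious strategy combines a counter with a strategy for $T$ and uses $m\cdot N_T(1)$ memory values. We show that the optimum is exactly $N_T(m)$, because the body of the loop can borrow the counter (Theorem~\ref{loop theorem}).

Suppose next that she performs another task $U$, and that before each of its steps the environment may interrupt her up to $L$ times with task $T$. The obvious strategy multiplies the memory needed for $U$ by $N_T(1)$. We show that the optimal factor tends to $\mu(T)$ as $L$ and the memory needed for $U$ grow, uniformly over {\em all} callers $U$ (Theorem~\ref{call theorem}). In this limit, a subroutine has a price that does not depend on who calls it.

\subsubsection*{Computing the Price}

For one agent in a finite system, navigability is decidable with no memory, with any given amount of memory, and with perfect recall~\cite{reif}. Each number $N_T(m)$ is computable as well. Our main result, Theorem~\ref{main theorem}, shows that the price is not, even approximately:
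\begin{quote}
For each $r\ge 1$, no algorithm distinguishes costless tasks from tasks of price at least $2^r$. This holds already for deterministic systems with two instructions.
\end{quote}
In terms of loops, no algorithm can tell whether some number $m$ of repetitions needs no more memory than the bare counter, or whether every $m$ needs at least $r$ additional bits.

For nondeterministic systems with $n$ states, the constant $r$ can be replaced by any computable function that is $o(\log n)$. This order of growth is the best possible, because $\log_2\mu(T)$ is always within $\log_2 n$ of the computable number $\log_2N_T(1)$ (Theorem~\ref{bounds theorem}). It also follows that the size at which borrowed memory starts to help has no computable bound, and that the true lower bounds on the price have no complete recursive axiomatization (Corollary~\ref{corollary}).

The proof has two parts. First, we build a task in which an agent without free memory cannot erase anything. Each view then permutes her memory values, and the duty to restore the memory imposes relations on these permutations. This links the price to a known undecidable problem about finite permutations, but only with a tiny gap. Second, we nest calls to this task inside one another. Our lower bound for calls makes the gap grow exponentially with the depth of nesting.

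\subsubsection*{Literature Review}

We use the transition systems of~\cite{dn18}, with an observation function as in~\cite{dn17}. The closest work on navigation is by Deuser and Naumov~\cite{dn20}. They bound the memory needed to execute two finite-memory plans one after the other, prove that the bound cannot be improved in general, and axiomatize the corresponding navigability relation. Their bound concerns the worst case over all systems. We ask for the true cost of reusing a given task.

The idea of computing with a full memory that must be restored is due to Buhrman, Cleve, Kouck\'y, Loff, and Speelman~\cite{bckls}, who call such memory catalytic. The counting argument in Theorem~\ref{bounds theorem} is adapted from their paper. Girard, Kouck\'y, and McKenzie~\cite{gkm} connected nonuniform catalytic space with the cost of many copies of one computation, and Theorem~\ref{loop theorem} is a navigation counterpart of this connection. Catalytic memory has since been studied for branching programs~\cite{potechin,rz} and communication protocols~\cite{psw}. Our lower bound for calls was suggested by the behavior of the fractional chromatic number under lexicographic products of graphs~\cite{su}.

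The source of undecidability is the theorem on subgroup tests of Bowen, Chapman, Lubotzky, and Vidick~\cite{bclv} and Bowen, Chapman, and Vidick~\cite{bcv}, which strengthens the methods of $\mathrm{MIP}^*=\mathrm{RE}$~\cite{jnvwy}. We use it as a black box. It has also been applied to quantum channel capacity~\cite{capacity}. Its predecessor without a gap is Slobodskoi's theorem on finite groups~\cite{slobodskoi}. Word problems for finite groups were used by Li~\cite{li} to prove that network coding is undecidable. Rounding almost injective maps to permutations, as in Lemma~\ref{soundness}, is a standard step in the study of sofic approximations. Our contributions are the law for calls, the reduction from subgroup tests to navigation, and the resulting inapproximability of the price.

\subsubsection*{Paper Outline}

Section~\ref{definitions section} defines tasks, machines, and the price. Sections~\ref{loops section} and~\ref{calls section} determine the memory needed for loops and for calls. Section~\ref{full section} proves that the price cannot be approximated.

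\section{Tasks and Machines}\label{definitions section}

This section introduces the notions used throughout the paper. A task is a finite transition system together with a navigability statement $\{a\}\rhd\{b\}$. Two states are indistinguishable if they have the same view.

\begin{definition}\label{task}
A task is a tuple $(S,V,o,I,\{\Delta_i\}_{i\in I},a,b)$, where
\begin{enumerate}
\item $S$ is a finite set of states, $V$ is a finite set of views, and $o:S\to V$,
\item $I$ is a finite set of instructions that contains $0$ and $1$,
\item $\Delta_i(w)$ is a nonempty subset of $S$ for all $i\in I$ and $w\in S$,
\item $a$ and $b$ are distinct views, and at least one state has view $a$.
\end{enumerate}
\end{definition}

States with view $a$ are {\em start} states, and states with view $b$ are {\em goal} states. By $|T|$ we denote the number of states of task $T$. A task is {\em deterministic} if each set $\Delta_i(w)$ has one element. Such a task may still have many start states. A {\em route} is a sequence of states that begins in a start state, follows transitions, and ends at its first goal state. A task is {\em acyclic} if no route repeats a state.

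\begin{definition}
A machine for a task is a pair $(Q,\delta)$, where $Q$ is a finite nonempty set of memory values and $\delta:Q\times V\to Q\times I$.
\end{definition}

If $\delta(q,v)=(q',i)$, then we say that $\delta(q,v)$ {\em writes} $q'$ and {\em outputs} $i$. Machines with one memory value are the memoryless strategies.

\begin{definition}\label{run}
A run from a value $q\in Q$ is a finite or infinite sequence of configurations $(w_0,q_0),(w_1,q_1),\dots$ in $S\times Q$ such that
\begin{enumerate}
\item $w_0$ is a start state and $q_0=q$,
\item if $w_k$ is a goal state, then $(w_k,q_k)$ is the last configuration,
\item otherwise the sequence continues, $\delta(q_k,o(w_k))=(q_{k+1},i)$ for some $i$, and $w_{k+1}\in\Delta_i(w_k)$.
\end{enumerate}
\end{definition}

A value $q$ {\em wins} if all runs from $q$ are finite. In this case, $\End(q)$ is the nonempty set of memory values in the last configurations of these runs. We write $\End_T(q)$ when the task needs to be specified. Note that the next memory value is written before the next state is chosen, and that runs never use the entries $\delta(q,b)$.

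\begin{definition}\label{carry}
A machine carries a set $P\subseteq Q$ if each $p\in P$ wins and the sets $\End(p)$, where $p\in P$, are pairwise disjoint. For $m\ge 1$, let $N_T(m)$ be the least number of memory values of a machine for $T$ that carries a set of size $m$.
\end{definition}

Disjointness says exactly that the agent can restore the initial value with one last update at the goal. A task is {\em navigable} if some machine has a winning value. This is the same as navigability with perfect recall. Indeed, by K\"onig's lemma, a successful recall strategy in a finite system reaches the goal in a bounded number of steps, so a machine can store all the histories that it needs.

\begin{definition}\label{price}
The price of a navigable task is $\mu(T)=\inf_{m\ge 1}N_T(m)/m$. The task is costless if $N_T(m)=m$ for some $m\ge 1$.
\end{definition}

\begin{lemma}\label{basic}
For each navigable task $T$,
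\begin{enumerate}
\item $m\le N_T(m)$ and $N_T(m+m')\le N_T(m)+N_T(m')$,
\item $N_T(m)/m$ converges to $\mu(T)$, and $\mu(T)\ge 1$,
\item if $N_T(m)=m$, then $N_T(km)=km$ for each $k\ge 1$,
\item $N_T(m)$ is computable from $T$ and $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
A carried set is a subset of $Q$, and the disjoint union of two machines carries the union of their carried sets. This proves item 1, which implies item 3. Item 2 follows from item 1 by Fekete's lemma. For item 4, try all machines in order of size. Whether a value wins, and its set $\End$, can be read from the finite graph of configurations. The search stops because $N_T(m)\le m\cdot N_T(1)$.
\end{proof}

The next theorem shows that borrowing saves at most $\log_2|T|$ bits.

\begin{theorem}\label{bounds theorem}
$N_T(1)/|T|\le\mu(T)\le N_T(1)$ for each navigable task $T$.
\end{theorem}
\begin{proof}
The second inequality holds by Definition~\ref{price}. For the first, let $(Q,\delta)$ carry a set $P$ of size $m$. Let $C(p)$ be the set of all configurations that occur in runs from $p$. If a configuration belonged to both $C(p)$ and $C(p')$, then the same continuation could be attached to a run from $p$ and to a run from $p'$. The sets $\End(p)$ and $\End(p')$ would then intersect. Thus, the sets $C(p)$, where $p\in P$, are pairwise disjoint, and one of them has at most $|T|\cdot|Q|/m$ elements.

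Keep only the memory values that occur in this set $C(p)$, and redefine arbitrarily the entries of $\delta$ that write any other value. The runs from $p$ do not change. Therefore, $N_T(1)\le|T|\cdot N_T(m)/m$ for each $m$.
\end{proof}

\section{Navigation with Loops}\label{loops section}

In this section we show that $N_T(m)$ is the ordinary memory requirement of the task $T^m$ of performing $T$ exactly $m$ times. The agent does not see the number of the current round. After each round she must say ``again'' (instruction $0$) or ``done'' (instruction $1$).

\begin{definition}\label{loop}
Task $T^m$ has the states $(j,w)$, where $1\le j\le m$ and $w\in S$, and three more states: a start state $\star$, a goal state $\checkmark$, and a black hole $\circlearrowleft$. These three states have three new views, and the view of $(j,w)$ is $o(w)$. The transitions are as follows.
\begin{enumerate}
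\item From $\star$, each instruction leads to any state $(1,w)$ such that $o(w)=a$.
\item If $o(w)\neq b$, then instruction $i$ leads from $(j,w)$ to any state in $\{j\}\times\Delta_i(w)$.
\item If $o(w)=b$ and $j<m$, then instruction $0$ leads from $(j,w)$ to any state $(j+1,w')$ such that $o(w')=a$.
\item If $o(w)=b$, then instruction $1$ leads from $(m,w)$ to $\checkmark$.
\item In all other cases the system moves to $\circlearrowleft$.
\end{enumerate}
\end{definition}

In the rest of the section, $T$ is a navigable task.

\begin{lemma}\label{loop upper}
$N_{T^m}(1)\le N_T(m)$.
\end{lemma}
\begin{proof}
Take a machine for $T$ that carries $\{p_1,\dots,p_m\}$. Let it write $p_1$ in state $\star$. On view $b$ with a value from $\End_T(p_j)$, let it write $p_{j+1}$ and output $0$ if $j<m$, and let it output $1$ if $j=m$. This is well defined because the sets $\End_T(p_j)$ are disjoint. Round $j$ then begins with value $p_j$, so every run reaches $\checkmark$.
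\end{proof}

\begin{lemma}\label{loop lower}
$N_T(m)\le N_{T^m}(1)$.
\end{lemma}
\begin{proof}
Let a value $q$ of a machine $(Q,\delta)$ win $T^m$. The restriction of $\delta$ to the views of $T$ is a machine for $T$. Say that a value {\em opens} round $j$ if some run from $q$ enters round $j$ with this value. Say that a value $e$ {\em closes} round $j$ if some run from $q$ contains a configuration $((j,w),e)$ with $o(w)=b$.

If $p$ opens round $j$, then every run of $T$ from $p$ can occur in round $j$ of a run from $q$. Hence, $p$ wins $T$, and each element of $\End_T(p)$ closes round $j$.

We claim that no value closes two rounds. Otherwise, choose a value $e$ that closes rounds $j<k$, with $k$ as large as possible. Since $j<m$, the entry $\delta(e,b)$ outputs $0$. Hence, $k<m$. The value $p$ written by $\delta(e,b)$ then opens both round $j+1$ and round $k+1$. Any element of $\End_T(p)$ closes both of them, which contradicts the choice of $k$.

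For each $j$, choose a value $p_j$ that opens round $j$. By the claim, the sets $\End_T(p_j)$ are pairwise disjoint. Therefore, the restricted machine carries a set of size $m$.
\end{proof}

Together, Lemma~\ref{loop upper} and Lemma~\ref{loop lower} give the law for loops.

\begin{theorem}\label{loop theorem}
$N_{T^m}(1)=N_T(m)$ for each navigable task $T$ and each $m\ge 1$. In particular, $N_{T^m}(1)/m$ converges to $\mu(T)$. \qed
\end{theorem}

\section{Navigation with Calls}\label{calls section}

In this section we fix an integer $L\ge 1$ and two navigable tasks with the same instructions, a caller $U$ and a subroutine $T$. After renaming, their sets of views are disjoint. In the task $U[T]_L$, whenever the system is about to enter a state $u$ of the caller, it may first make the agent perform $T$ up to $L$ times. During these calls she sees neither $u$ nor the number of the call.

\begin{definition}\label{call}
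The states of $U[T]_L$ are a new start state $\star$ with a new view, the states $u\in S_U$ with their old views, and the call states $(u,j,t)\in S_U\times\{1,\dots,L\}\times S_T$ with view $o_T(t)$. The goal view is that of $U$. Let $\Next(u,L)=\{u\}$ and
$$
\Next(u,j)=\{u\}\cup\{(u,j+1,t)\mid t\mbox{ is a start state of }T\}\quad\mbox{for }0\le j<L.
$$
For each instruction $i$,
\begin{enumerate}
\item $\Delta_i(\star)$ is the union of the sets $\Next(u,0)$ over the start states $u$ of $U$,
\item $\Delta_i(u)$ is the union of the sets $\Next(u',0)$ over $u'\in\Delta^U_i(u)$,
\item $\Delta_i(u,j,t)=\{(u,j,t')\mid t'\in\Delta^T_i(t)\}$ if $t$ is not a goal state of $T$,
\item $\Delta_i(u,j,t)=\Next(u,j)$ if $t$ is a goal state of $T$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{call size}
$|U|<|U[T]_L|\le(L|T|+2)\,|U|$. If $U$ and $T$ are acyclic, then so is $U[T]_L$.
\end{lemma}
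\begin{proof}
The number of states is $1+|U|+L|T||U|$. On a route of $U[T]_L$, state $\star$ occurs once, and the states of $U$ form a route of $U$. So each of them occurs at most once. A state $(u,j,t)$ can occur only in the $j$-th call of the block of calls just before $u$. The third components of the states of this call form a route of $T$, so they are distinct.
\end{proof}

\subsubsection*{Upper Bound}

The subroutine can borrow the entire memory of the caller.

\begin{lemma}\label{call upper}
$N_{U[T]_L}(m)\le N_T(N_U(m))$. In particular, $U[T]_L$ is navigable.
\end{lemma}
\begin{proof}
Let $(Q_U,\delta_U)$ be a machine for $U$ with $N_U(m)$ values that carries a set $P$ of size $m$. Let $(Q_T,\delta_T)$ be a machine for $T$ with $N_T(|Q_U|)$ values that carries a set of size $|Q_U|$. After renaming, this set is $Q_U$ itself.

Define a machine with memory $Q_T$. In state $\star$ it keeps its value. On the views of $U$ and values in $Q_U$ it follows $\delta_U$. On the views of $T$ other than the goal view $b_T$ it follows $\delta_T$. On view $b_T$ it replaces each value in $\End_T(z)$, where $z\in Q_U$, by $z$. The remaining entries are arbitrary.

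Every call terminates and returns the memory unchanged. Hence, deleting $\star$ and the calls from a run from $p\in P$ leaves a run of $\delta_U$ from $p$. Both runs are therefore finite and end with the same value. Thus, the new machine carries $P$.
\end{proof}

\begin{lemma}\label{call costless}
If $U$ and $T$ are costless, then so is $U[T]_L$.
\end{lemma}
\begin{proof}
By item 3 of Lemma~\ref{basic}, there is a common $m$ such that $N_U(m)=N_T(m)=m$. Apply Lemma~\ref{call upper}.
\end{proof}

\subsubsection*{Lower Bound}

An optimal machine does not have to work this way. A call may change the memory of the caller, and it may merge different values, as long as the caller still succeeds. So there is no obvious large set that the subroutine carries. Instead, we show that the environment can use the calls to steer the memory into a small set, and that this set is a sufficient memory for the caller.

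A strongly connected component of a directed graph is {\em terminal} if no edge leaves it.

\begin{lemma}\label{graph lemma}
Let a set $R$ contain one vertex from each terminal component of a finite directed graph with vertex set $Q$. Then there is a set $D\subseteq Q$ with $|D|\le|Q|/L$ such that every vertex has a walk of at most $L-1$ edges that ends in $R\cup D$.
\end{lemma}
\begin{proof}
Every vertex has a finite distance to $R$. Divide the vertices into $L$ classes according to this distance modulo $L$, and let $D$ be a smallest class. Along a shortest path to $R$, the distance decreases by one at each step. So either the path has at most $L-1$ edges, or its first $L$ vertices meet every class.
\end{proof}

Fix a machine $(Q,\delta)$ for $U[T]_L$ that carries a set $P$ of size $m$. Its restriction to the views of $T$ is a machine for $T$. Draw an edge $z\to z'$ between two memory values if $z$ wins $T$ and $\delta(e,b_T)$ writes $z'$ for some $e\in\End_T(z)$. Informally, one call can turn $z$ into $z'$.

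Choose $R$ and $D$ for this graph as in Lemma~\ref{graph lemma}. Let $R_0$ be the set of those values in $R$ that win $T$, and let $Z=R_0\cup D$.

\begin{lemma}\label{Z size}
$|Z|\le\left(\frac{1}{\mu(T)}+\frac{1}{L}\right)|Q|$.
\end{lemma}
\begin{proof}
Let $z,z'\in R_0$. If $\End_T(z)$ and $\End_T(z')$ intersect, then $z$ and $z'$ have a common successor. It lies in the terminal component of each of them, so $z=z'$. Thus, the restricted machine carries $R_0$. Hence, $|Q|\ge\mu(T)\,|R_0|$ by Definition~\ref{price}. Finally, $|D|\le|Q|/L$.
\end{proof}

Call a value $z$ {\em safe} if every walk from $z$ with at most $L-1$ edges ends in a value that wins $T$. For each safe $z$, fix a walk given by Lemma~\ref{graph lemma}, and let $\rho(z)$ be its last vertex. This vertex belongs to $R\cup D$ and wins $T$. Hence, $\rho(z)\in Z$.

\begin{lemma}\label{steering}
Let $\pi$ be a finite initial segment of a run from $p\in P$. Suppose that $u\in S_U$ and $z\in Q$ are such that $\pi$ can be extended by the configuration $(x,z)$ for each $x\in\Next(u,0)$. Then $z$ is safe, and $\pi$ can be extended to the configuration $(u,\rho(z))$ with only call states in between.
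\end{lemma}
\begin{proof}
Consider a walk $z=z_0\to\dots\to z_j$ with $j\le L-1$. We show by induction on $j$ that $\pi$ has an extension $\pi_j$ through call states that can be further extended by $(x,z_j)$ for each $x\in\Next(u,j)$.

For $j=0$, take $\pi_0=\pi$. For $j>0$, the edge $z_{j-1}\to z_j$ comes from a run of $T$ from $z_{j-1}$ whose last value $e$ is such that $\delta(e,b_T)$ writes $z_j$. Replace each state $t$ of this run by $(u,j,t)$, and append the result to $\pi_{j-1}$. By item 4 of Definition~\ref{call}, the next configuration can be $(x,z_j)$ for any $x\in\Next(u,j)$. This completes the induction.

Since $j<L$, the set $\Next(u,j)$ contains $(u,j+1,t)$ for every start state $t$ of $T$. An infinite run of $T$ from $z_j$ would therefore give an infinite run from $p$. Hence, $z_j$ wins $T$, and so $z$ is safe. For the second claim, take the walk that defines $\rho(z)$ and let $x=u$.
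\end{proof}

\begin{lemma}\label{call lower}
$N_U(m)\le\left(\frac{1}{\mu(T)}+\frac{1}{L}\right)N_{U[T]_L}(m)$ for each $m\ge 1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{Z size}, it suffices to construct a machine $(Z,\delta')$ for $U$ that carries a set of size $m$. For $p\in P$, let $z$ be the value written by $\delta(p,o(\star))$. By Lemma~\ref{steering}, applied to the segment $(\star,p)$, the value $z$ is safe. Put $\hat p=\rho(z)\in Z$. For $y\in Z$ and a view $v$ of $U$, let
$$
\delta'(y,v)=(\rho(z),i)\quad\mbox{if $\delta(y,v)=(z,i)$ and $z$ is safe.}
$$
The remaining entries are arbitrary.

Consider a run $(u_0,y_0),(u_1,y_1),\dots$ of $\delta'$ from $\hat p$. We lift it, step by step, to a run of $\delta$ from $p$. By Lemma~\ref{steering}, the segment $(\star,p)$ can be extended to $(u_0,\hat p)=(u_0,y_0)$. Suppose that the lifted segment ends in $(u_k,y_k)$, where $u_k$ is not a goal state. Let $\delta(y_k,o_U(u_k))=(z,i)$. By item 2 of Definition~\ref{call}, Lemma~\ref{steering} applies to $z$ and to every $u\in\Delta^U_i(u_k)$. Thus, $z$ is safe. Hence, $y_{k+1}=\rho(z)$ and $u_{k+1}\in\Delta^U_i(u_k)$. The same lemma then extends the segment to $(u_{k+1},y_{k+1})$.

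Since $p$ wins, the lifted run is finite. So the original run is finite too, and both end with the same value. Therefore, $\hat p$ wins $U$ and $\End_U(\hat p)\subseteq\End_{U[T]_L}(p)$. These $m$ sets are nonempty and pairwise disjoint. Hence, the values $\hat p$ are distinct and form a carried set.
\end{proof}

The two bounds meet in the limit.

\begin{theorem}\label{call theorem}
For each navigable task $T$ and each $\varepsilon>0$, there is $L_0$ such that
$$
\left|\frac{N_{U[T]_L}(1)}{N_U(1)}-\mu(T)\right|<\varepsilon
$$
for every $L\ge L_0$ and every navigable task $U$ that has the same instructions as $T$ and satisfies $N_U(1)\ge L_0$.
\end{theorem}
\begin{proof}
Let $k=N_U(1)$. By Lemma~\ref{call lower} and Lemma~\ref{call upper}, the ratio lies between $(1/\mu(T)+1/L)^{-1}$ and $N_T(k)/k$. The first bound tends to $\mu(T)$ as $L$ grows. By Lemma~\ref{basic}, the second tends to $\mu(T)$ as $k$ grows.
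\end{proof}

\section{Navigation with Full Memory}\label{full section}

In this section we prove that no algorithm separates costless tasks from expensive ones. We begin with the undecidable problem from which we reduce.

\subsubsection*{Tests}

Let $\Sigma$ be a finite set of generators. A {\em letter} is a symbol $s$ or $s^{-1}$, where $s\in\Sigma$. An {\em action} consists of a finite nonempty set $X$ and a permutation of $X$ for each generator. The letter $s^{-1}$ acts by the inverse permutation. By $x\cdot w$ we denote the result of applying the letters of a word $w$ to a point $x$ from left to right. The word $w^{-1}$ consists of the inverse letters in reverse order.

\begin{definition}
A test is a triple $(\Sigma,K,\mathcal D)$, where $K$ is a finite nonempty set of words and $\mathcal D$ is a nonempty family of subsets of $K$. A point $x$ of an action passes the test if $\{w\in K\mid x\cdot w=x\}\in\mathcal D$. Otherwise, it fails.
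\end{definition}

\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{bclv}, \cite[Theorem 1.1]{bcv}}]\label{AL}
There is an algorithm that, given a Turing machine $\mathcal M$, outputs a test and a rational number $\lambda\in(0,1]$ such that
\begin{enumerate}
\item if $\mathcal M$ halts, then all points of some action pass the test,
\item if $\mathcal M$ does not halt, then at least $\lambda|X|$ points fail in every action $X$.
\end{enumerate}
\end{theorem}

In the cited papers, a test is a probability distribution on finitely many challenges $(K_j,\mathcal D_j)$. The probability that a random point passes a random challenge is $1$ for some action in the first case, and at most $1-\lambda$ for every action in the second. To obtain the form above, take the union of the sets $K_j$ of positive probability, and let a point pass if it passes all of these challenges. Reversing the words converts left actions into right actions. The nonemptiness conditions are harmless. The empty word can be added to $K$ and to each member of $\mathcal D$. If $\mathcal D$ is empty, then $\mathcal M$ does not halt, and we use instead the test in which $K$ contains only the empty word and $\mathcal D=\{\varnothing\}$. Every point fails that test.

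\subsubsection*{Canonical Task}

Fix a test $(\Sigma,K,\mathcal D)$. A {\em label} is a pair $(H,c)$, where $H\in\mathcal D$ and $c\in\{0,\dots,2|K|\}$. Informally, by giving this label the agent claims that $H$ is the set of words in $K$ that fix her current memory value, and that this value has color $c$. Fix $d\ge 1$ and a map from $\{0,1\}^d$ onto the set of labels.

The canonical task has instructions $0$ and $1$. Its views are $a$, $b$, the view of a black hole, the letters, and $d$ further views $?_1,\dots,?_d$. The system {\em shows} a word by passing through states whose views are the letters of this word, whatever the instructions are. It {\em asks} by passing through states with views $?_1,\dots,?_d$. The $d$ instructions given in these states encode a label, which we call the answer.

\begin{definition}\label{canonical}
The canonical task has one start state for each of the following trials. After leaving the start state, the system proceeds as described.
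\begin{enumerate}
\item Go to the goal.
\item For a generator $s$: show $ss^{-1}$ and go to the goal.
\item Ask and go to the goal.
\item For a word $w\in K$: ask, receive an answer $(H,c)$, and show $w$. If $w\in H$, go to the goal. If $w\notin H$, ask again and receive an answer $(H',c')$. Then go to the black hole if $c'=c$, and otherwise show $w^{-1}$ and go to the goal.
\end{enumerate}
A state other than the goal and the black hole consists of a trial and the list of instructions given so far. The goal and the black hole have transitions only to themselves.
\end{definition}

A claim that $w$ fixes the memory is thus checked by the duty to restore the memory. A claim that $w$ moves it is checked by the colors.

The canonical task is deterministic, acyclic, and computable from the test. It is also navigable. Indeed, for any $H\in\mathcal D$, a machine that counts the views $?_j$ can answer $(H,0)$ the first time and $(H,1)$ the second time.

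\begin{lemma}\label{completeness}
If all points of some action $X$ pass the test, then the canonical task is costless.
\end{lemma}
\begin{proof}
Let $H(x)=\{w\in K\mid x\cdot w=x\}$. By the assumption, $H(x)\in\mathcal D$. Join $x$ and $x\cdot w$ by an edge whenever $w\in K$ and $x\cdot w\neq x$. Each point has at most $2|K|$ neighbors, so this graph has a proper coloring $c:X\to\{0,\dots,2|K|\}$.

Define a machine with memory $X$. On a letter, it applies this letter to its value. On all other views, it keeps its value. With value $x$ and view $?_j$, it outputs the $j$-th bit of a fixed code of the label $(H(x),c(x))$.

Trials 1, 2, and 3 clearly end with the initial value $x$. In trial 4, if $w\in H(x)$, then the final value is $x\cdot w=x$. If $w\notin H(x)$, then $c(x\cdot w)\neq c(x)$, so the black hole is avoided, and the final value is $x\cdot ww^{-1}=x$. Thus, each $x$ wins and $\End(x)=\{x\}$. Therefore, the machine carries its whole memory.
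\end{proof}

The converse holds in a robust form. Let $\kappa$ be the number of prefixes of words in $K$, including the empty word and the words themselves. Let $C=2\kappa(|\Sigma|+1)$.

\begin{lemma}\label{soundness}
If a machine $(Q,\delta)$ for the canonical task carries a set $P$ of size $m$, then there is an action on $Q$ in which at most $C(|Q|-m)$ points fail the test.
\end{lemma}
\begin{proof}
For a view $v$, let $f_v(x)$ be the value written by $\delta(x,v)$. Suppose that the system starts to ask when the memory value is $x$. Then both the answer and the memory value afterwards depend only on $x$. Denote them by $\ell(x)$ and $f_?(x)$.

{\em Step 1: most values are restored exactly.} By trial 1, we have $f_a(p)\in\End(p)$ for each $p\in P$. Hence, $f_a$ is injective on $P$. Let
$$
X_0=\{f_a(p)\mid p\in P\mbox{ and }|\End(p)|=1\}.
$$
The sets $\End(p)$ are disjoint, and $m-|X_0|$ of them have at least two elements. Thus, $|X_0|+2(m-|X_0|)\le|Q|$, which gives
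\begin{equation}\label{X0}
|Q\setminus X_0|\le 2(|Q|-m).
\end{equation}
By the definition of $X_0$,
\begin{quote}
$(*)$\quad if the memory value just after the start state is $x\in X_0$, then every trial reaches the goal with value $x$.
\end{quote}

{\em Step 2: the letters are almost permutations.} Apply $(*)$ to trials 2 and 3. For each $x\in X_0$ and each generator $s$, we obtain $f_{s^{-1}}(f_s(x))=x$ and $f_?(x)=x$. In particular, $f_s$ is injective on $X_0$. Extend its restriction to $X_0$ to a permutation of $Q$. These permutations define the action. Let
$$
Y=X_0\cap\bigcap_{s\in\Sigma}f_s(X_0).
$$
This is an intersection of $|\Sigma|+1$ sets of size $|X_0|$. Hence, by inequality~(\ref{X0}),
\begin{equation}\label{Y}
|Q\setminus Y|\le 2(|\Sigma|+1)(|Q|-m).
\end{equation}
Let $y\in Y$ and $s\in\Sigma$. Then $f_s(y)=y\cdot s$ because $y\in X_0$. Also, $y=f_s(x)=x\cdot s$ for some $x\in X_0$, and so $f_{s^{-1}}(y)=x=y\cdot s^{-1}$. Thus, on $Y$ the machine agrees with the action for every letter.

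{\em Step 3: most answers are true.} Call a point $x$ {\em regular} if $x\cdot u\in Y$ for every prefix $u$ of a word in $K$. Each prefix acts as a permutation. Hence, by inequality~(\ref{Y}), at most $C(|Q|-m)$ points are not regular. It remains to show that each regular point $x$ passes the test.

Note that $x\in X_0$, because the empty word is a prefix. Let $\ell(x)=(H,c)$. Consider trial 4 for a word $w\in K$, with value $x$ just after the start state. After the first question, the value is $f_?(x)=x$. While $w$ is shown, the value stays in $Y$ and follows the action. So afterwards it is $x\cdot w$.

\noindent{\em Case I:} $w\in H$. The trial ends with value $x\cdot w$. Hence, $x\cdot w=x$ by $(*)$.

\noindent{\em Case II:} $w\notin H$. By $(*)$, the trial avoids the black hole. Hence, $\ell(x\cdot w)$ and $\ell(x)$ have different colors, and so $x\cdot w\neq x$.

Therefore, $\{w\in K\mid x\cdot w=x\}=H\in\mathcal D$.
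\end{proof}

By these two lemmas, the canonical task is costless exactly when all points of some action pass the test. The undecidability of being costless thus needs only a classical result. By Slobodskoi's theorem~\cite{slobodskoi}, it is undecidable whether a word $w$ is nontrivial in some finite quotient of a finitely presented group $\langle\Sigma\mid\mathcal R\rangle$. For $w\notin\mathcal R$, this happens exactly when all points of some action pass the test $(\Sigma,\mathcal R\cup\{w\},\{\mathcal R\})$. We use Theorem~\ref{AL} to obtain a gap.

\subsubsection*{Determinization}

Calls introduce nondeterministic transitions. In an acyclic task, all such choices can be hidden in the start state.

\begin{lemma}\label{determinization}
From an acyclic navigable task $T$ one can compute a deterministic task $T'$ with the same instructions such that $N_{T'}(m)=N_T(m)$ for each $m\ge 1$.
\end{lemma}
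\begin{proof}
The states of $T'$ are the pairs $(w,\sigma)$, where $w\in S$ and $\sigma:S\times I\to S$ satisfies $\sigma(x,i)\in\Delta_i(x)$ for all $x$ and $i$. The view of $(w,\sigma)$ is $o(w)$, and instruction $i$ leads to $(\sigma(w,i),\sigma)$. The two tasks have the same machines, and each run in $T'$ projects to a run in $T$. So it suffices to show that, if $q$ wins $T'$, then each run $\pi$ from $q$ in $T$ is such a projection.

Let $w_0,\dots,w_k$ be the states of the longest initial segment of $\pi$ in which $w_0,\dots,w_{k-1}$ are distinct. Some function $\sigma$ agrees with all $k$ transitions of this segment. The run from $q$ in $T'$ that starts in $(w_0,\sigma)$ is finite, and its projection begins with this segment. The states of the projection form a route, so they are distinct. In particular, $w_0,\dots,w_k$ are distinct. By the choice of $k$, the segment is all of $\pi$. Thus, $w_k$ is a goal state, and $\pi$ is the projection.
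\end{proof}

\subsubsection*{Undecidability}

It remains to amplify the gap of Lemma~\ref{soundness} by nesting calls.

\begin{theorem}\label{main theorem}
Let $g:\mathbb N\to\mathbb N$ be a computable function such that $g(n)=o(\log n)$. There is an algorithm that, given a Turing machine $\mathcal M$, outputs a navigable task $T$ with two instructions such that
\begin{enumerate}
\item if $\mathcal M$ halts, then $T$ is costless,
\item if $\mathcal M$ does not halt, then $\mu(T)\ge 2^{g(|T|)}$.
\end{enumerate}
If $g$ is constant, then $T$ can also be made deterministic.
\end{theorem}
\begin{proof}
Compute the test and the number $\lambda$ of Theorem~\ref{AL}. Let $T_1$ be the canonical task of this test, and let $C$ be the constant of Lemma~\ref{soundness}. Put
$$
\gamma=\lambda/C,\qquad L=\lceil 2/\gamma\rceil,\qquad\theta=1-\gamma/2,\qquad T_{k+1}=T_k[T_1]_L,
$$
where each step uses a copy of $T_1$ with new views. By Lemma~\ref{call size} and Lemma~\ref{call upper}, all tasks $T_k$ are acyclic and navigable, their sizes strictly increase, and $|T_k|\le(L|T_1|+2)^k$. Hence, $g(|T_k|)=o(k)$. Since $0<\theta<1$, there is $k$ such that
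$$
\theta^{-k}\ge 2^{g(|T_k|)}.
$$
This condition is decidable. The algorithm finds the least such $k$ and outputs $T_k$.

\noindent{\em Case I:} $\mathcal M$ halts. Then $T_1$ is costless by Lemma~\ref{completeness}. Hence, $T_k$ is costless by Lemma~\ref{call costless} and induction.

\noindent{\em Case II:} $\mathcal M$ does not halt. Consider a machine $(Q,\delta)$ for $T_1$ that carries a set of size $m$. By Theorem~\ref{AL} and Lemma~\ref{soundness}, we have $\lambda|Q|\le C(|Q|-m)$, that is, $m/|Q|\le 1-\gamma$. Hence,
$$
\frac{1}{\mu(T_1)}+\frac1L\le 1-\gamma+\frac{\gamma}{2}=\theta.
$$
In particular, $\mu(T_1)\ge\theta^{-1}$. By Lemma~\ref{call lower}, we have $N_{T_{j+1}}(m)\ge\theta^{-1}N_{T_j}(m)$ for all $j$ and $m$. Therefore, $\mu(T_k)\ge\theta^{-k}\ge 2^{g(|T_k|)}$.

If $g$ is constant, then the two conclusions do not depend on the size of the task, and we apply Lemma~\ref{determinization} to $T_k$.
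\end{proof}

\begin{corollary}\label{corollary}
Let $g$ be as in Theorem~\ref{main theorem}, and let $r\ge 1$ be an integer. The following statements hold for navigable tasks with two instructions.
\begin{enumerate}
\item No algorithm computes $\log_2\mu(T)$ with additive error at most $g(|T|)$. For deterministic tasks, no algorithm computes $\mu(T)$ within a constant factor.
\item For each computable function $\beta$, there is a costless deterministic task $T$ such that $N_T(m)\ge 2^rm$ for all $m\le\beta(|T|)$.
\item Consider a recursively axiomatized theory that proves only true statements of the form ``$T$ is not costless''. Then there is a deterministic task of price at least $2^r$ for which the theory does not prove this statement.
\end{enumerate}
\end{corollary}
\begin{proof}
For item 1, apply Theorem~\ref{main theorem} to the function $2g+1$. The estimate would be at most $g(|T|)$ if $\mathcal M$ halts, and at least $g(|T|)+1$ otherwise. This would decide the halting problem. The deterministic case is the same argument with a constant $g$.

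For items 2 and 3, apply Theorem~\ref{main theorem} to the constant $r$. If item 2 were false, then $\mathcal M$ would halt exactly when $N_T(m)<2^rm$ for some $m\le\beta(|T|)$. By Lemma~\ref{basic}, this condition is decidable. If item 3 were false, then $\mathcal M$ would run forever exactly when the theory proves that $T$ is not costless. The set of non-halting machines would then be recursively enumerable.
\end{proof}

\section{Conclusion}

One number, the price of a finite navigation task, gives the asymptotic memory cost of repeating the task, of calling it repeatedly from any other task, and of performing it with borrowed memory. We have shown that no algorithm approximates this number within a constant factor, even for one agent in a deterministic system with two instructions. For nondeterministic systems with $n$ states, its logarithm can be computed with error $\log_2n$ but not with any computable error $o(\log n)$. We do not know whether error $\varepsilon\log_2 n$ is attainable for every $\varepsilon>0$. Our results concern the price as a function of the task, and they leave open whether the price of a single task can be a noncomputable real number.

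\end{document}
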